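# A Quarter of a Data Point: The Disclosure Cost of Decentralized Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip algorithms for pairwise objectives move raw data points through the network. Ordinary convex objectives need no such exchange: one bit from each of $n$ agents gives an error of order $n^{-1/2}$. We ask how much of a data point a pairwise objective forces an agent to reveal. For Mahalanobis metric learning with the hinge loss in dimension $d$, we show that a network of size polynomial in $1/\epsilon$ reaches accuracy $\epsilon$ if and only if agents may disclose $\frac d4\log_2\frac1\epsilon$ bits, up to an additive $O(\log\frac1\epsilon+d\log d)$. With a constant budget, or under local differential privacy, the minimax error is $n^{-4/(d+O(1))}$. This convex parametric problem therefore suffers from the curse of dimensionality. The lower bound holds on every network and for any number of rounds. The upper bound covers all convex Lipschitz losses of a low-rank margin, and gives a polynomial bound for AUC maximization.

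## 1. Introduction

In decentralized learning, agents fit a common model to data that they hold separately. Much of the appeal of this setting is that the data can stay with their owners. For an average of convex Lipschitz losses $f(\theta;x_i)$, gossip methods exchange only gradient information (Duchi et al., 2012), and even this can be reduced to a single noisy bit per agent at a polynomial cost (Duchi et al., 2014; Feldman et al., 2017).

Colin et al. (2016) considered the pairwise problem

$$\min_{\theta\in\Theta}\ R_n(\theta)=\frac1{n^2}\sum_{1\le i,j\le n}f(\theta;x_i,x_j),\tag{1}$$

with AUC maximization and metric learning as their two applications. No agent can evaluate a term of (1) with $i\ne j$ alone, so their algorithms swap observations between neighbors. Colin et al. (2026) completed the convergence analysis of these algorithms. A more basic question remained: is the exchange of data a feature of the method, or of the problem?

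We answer it for both applications. We allow arbitrary protocols, and only require that the messages reveal at most $b$ bits about any one data point. Let $n^*(\epsilon,b)$ be the number of agents from which accuracy $\epsilon$ becomes attainable. For metric learning in dimension $d$ we prove

$$\log_2 n^*(\epsilon,b)=\Big(\frac d4\log_2\frac1\epsilon-b\Big)_++O\Big(\log\frac1\epsilon+d\log d\Big).\tag{2}$$

Writing down a data point to precision $\epsilon$ takes about $d\log_2\frac1\epsilon$ bits. By (2), a quarter of these bits is necessary and sufficient, and each missing bit costs a factor of two in the size of the network, to leading order. For AUC maximization, one bit and polynomially many agents are enough.

The closest earlier work concerns the estimation of a fixed pairwise statistic under local privacy (Bell et al., 2020). Ghazi et al. (2023) characterize its non-interactive error by a factorization norm of the kernel. They also give an interactive protocol that needs polynomially many agents in this norm, without a matching lower bound on that number. Dagan and Feldman (2020) prove exponential lower bounds for pointwise convex losses, but these disappear once interaction is allowed. Feldman and Ghazi (2017) separate pairwise from ordinary statistical queries, for learning affine subspaces over finite fields. To our knowledge, no superpolynomial interactive lower bound was known for a standard convex learning criterion, and both halves of (2) are new.

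Section 2 defines the model. Section 3 states the two bounds and explains their proofs. Section 4 applies them, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2. Preliminaries

### 2.1 Definitions and Notation

We write $u_+=\max(u,0)$, and $\|\cdot\|$ for the Euclidean norm. For finitely supported signed measures $P,Q$, we write $Pk=\int k\,dP$ and $h(P,Q)=\iint h\,dP\,dQ$. The image of $P$ under a map or a Markov kernel $K$ is $KP$.

The squared Hellinger distance $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ satisfies
$$\|P-Q\|_1^2\le4H^2(P,Q)\le4\,\mathrm{KL}(P\|Q).$$
Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 2.2 Problem Statement

Each node $i$ of a connected graph holds one data point $x_i\in\mathcal X$. In a *protocol*, nodes send messages along edges. A message may depend on the sender's data point, its private coins, shared coins and earlier messages. The *transcript* $\Pi$ lists all messages and shared coins, including any random choice of active edges. The output $\hat\theta\in\Theta$ is a function of $\Pi$. We take transcripts to be discrete; for real-valued messages, sums over transcripts become integrals.

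A protocol *discloses at most $b$ bits* if, for every node $i$ and all values $x_{-i}$ of the other data points,

$$\sum_{\omega}\ \sup_{x_i\in\mathcal X}\ \mathbb P(\Pi=\omega\mid x_i,x_{-i})\le2^b.\tag{3}$$

This is the maximal leakage of Issa et al. (2020). It means that the transcript multiplies the chance of guessing any property of $x_i$ by at most $2^b$. The number and length of messages are unrestricted. Two cases are of particular interest.

- Condition (3) holds if each node originates at most $b$ data-dependent bits. Forwarding messages is free.
- It holds with $2^b=e^\alpha$ under *$\alpha$-local differential privacy*, which requires that changing $x_i$ multiplies the probability of any transcript by at most $e^\alpha$.

Our object of study is the minimax error

$$\mathcal E(n,b)=\inf_{\text{protocols satisfying (3)}}\ \sup_{x_1,\dots,x_n}\ \mathbb E\big[R_n(\hat\theta)-\min_\Theta R_n\big].$$

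We let $n^*(\epsilon,b)$ be the least $n_0$ such that $\mathcal E(n,b)\le\epsilon$ for all $n\ge n_0$. For a distribution $P$ on $\mathcal X$, we write $F_P(\theta)=\iint f(\theta;x,y)\,dP(x)\,dP(y)$.

In *metric learning*, a data point is $x=(\xi,\ell)$ with $\xi\in\mathbb R^d$, $\|\xi\|\le3$ and $\ell\in\{-1,1\}$. With $D_\theta(\xi,\xi')=(\xi-\xi')^\top\theta(\xi-\xi')$, the loss and the domain are

$$f(\theta;x,x')=\big(1-\ell\ell'(2-D_\theta(\xi,\xi'))\big)_+,\qquad\Theta=\{\theta:0\preceq\theta\preceq I_d\}.\tag{4}$$

Equal labels cost $(D_\theta-1)_+$ and different labels cost $(3-D_\theta)_+$. This is the criterion of Colin et al. (2016), with threshold 2 and a bounded domain.

**Remark 1.** Disclosure is measured against an observer of all links. The neighbors of a node jointly see everything that it sends. Secure computation (Bell et al., 2020; Sinh and Ramon, 2026) relies on non-collusion or computational assumptions, and lies outside this model.

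### 2.3 Margin Losses

Let $\Theta$ be compact and convex. We call $f(\theta;x,y)=\varphi(\lambda_\theta(x,y))$ a *margin loss of size $J$ and rank $D$* if $\varphi$ is convex and 1-Lipschitz on $[-1,1]$, and if the margin has two representations:

$$\lambda_\theta(x,y)=\sum_{j=1}^J\kappa_j(\theta)\,a_j(x)\,a_j'(y)=\langle u_\theta(x),v_\theta(y)\rangle.\tag{5}$$

In the first, the $\kappa_j$ are affine and $|\kappa_j|,|a_j|,|a_j'|\le1$. In the second, $u_\theta$ and $v_\theta$ take values in the unit ball of $\mathbb R^D$ and may depend on $\theta$ in any way.

## 3. Pairwise Optimization with Bounded Disclosure

### 3.1 Lower Bound

**Theorem 1.** *For the metric learning problem (4) with $d\ge7$, and for all $n\ge2$ and $b\ge0$,*
$$\mathcal E(n,b)\ \ge\ \frac{c}{d^2}\,\big(n2^b\big)^{-4/(d-6)}-C\sqrt{\frac dn}.$$
*For i.i.d. data and the excess population risk $F_P(\hat\theta)-\min F_P$, the bound holds without its last term.*

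*Sketch of proof.* We draw the data from a random lattice, built modulo a prime $p$, in which all squared distances are multiples of $h\asymp1/(dp)$. The risk is then piecewise linear along one direction of $\Theta$. When each point is drawn from its own independent lattice, the risk is curved inside one of these pieces. Two additional atoms move the minimizer into that piece. No metric is then $ch^2$-optimal in both situations.

The lattice is visible in pairs of points, but $b$ bits about a single point carry only $O(2^bp^{3-d/2})$ information on it. These contributions add up over the agents, whatever the interaction. Choosing $p^{d/2-3}\approx n2^b$ gives the result. The details are in Section B. ∎

In particular, when $Cd^5\le n\le2^{d/2}$, an accuracy of $c/d^2$ already requires a disclosure of at least $d/2-6$ bits.

**Remark 2.** Network averaging does not avoid the obstacle. Suppose that an algorithm sees the data only through $Q$ adaptively chosen averages $\frac1n\sum_ik_t(x_i)$, with $k_t:\mathcal X\to[0,1]$, each returned with an adversarial error of at most $\rho\le1$. If $n\ge18Q/\rho^2$, Theorem 1 holds with $Q/\rho^2$ in place of $n2^b$ (Section B.4). For pointwise convex losses, polynomial $Q$ and $1/\rho$ suffice (Feldman et al., 2017).

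### 3.2 Upper Bound

**Theorem 2.** *Let $f$ be a margin loss of size $J$ and rank $D$. Let $\epsilon\in(0,1/2]$, let $b\ge1$ be an integer, and set*
$$M=\big(CD^3\log(1/\epsilon)\big)^D\,\epsilon^{-(D+2)/4}.$$
*Then $\mathcal E(n,b)\le\epsilon$ whenever*
$$n\ \ge\ CJ^4\epsilon^{-5}\log^2(J/\epsilon)\,\big(1+2^{-b}M\big).$$
*In the protocol, each node originates at most one data-dependent message, of $b$ bits. An $\alpha$-locally private protocol has the same guarantee if $1+2^{-b}M$ is replaced by $M/\tanh^2(\alpha/2)$.*

*Sketch of proof.* Suppose first that two points $x,y$ are drawn independently from a known distribution. The owner of $x$ names one of about $r^D$ cells. The owner of $y$ answers with one of about $r^D$ cells, from a partition adapted to the first message. This decides on which side of a kink of $\varphi$ the margin lies, except for a fraction $r^{-2}$ of the pairs. On those pairs the margin is within $2r^{-2}$ of the kink. The loss is thus certified up to $O(r^{-4})$, which explains the factor $1/4$.

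The distribution is in fact unknown, and estimating it would be too expensive. By the minimax theorem, we may assume a prior on the dataset. Agents speak until no short message is informative any longer, and we build the cells for the posterior mean distribution. The certificate uses only short messages, so it remains valid under the posterior. Convex duality turns such certificates into a guarantee of optimality. The details are in Section C. ∎

**Remark 3.** Theorem 2 bounds information, not computation. The protocol solves a finite zero-sum game, and we do not claim that it can be computed efficiently.

## 4. Applications

**AUC Maximization.** Let $\|\xi\|\le1$ and $\|\theta\|\le1$, and consider the loss $\mathbb I_{\{\ell>\ell'\}}\log(1+\exp((\xi'-\xi)^\top\theta))$ used by Colin et al. (2016). Take
$$u_\theta(x)=\tfrac1{\sqrt2}\mathbb I_{\{\ell=1\}}(1,-\xi^\top\theta),\qquad v_\theta(x')=\tfrac1{\sqrt2}\mathbb I_{\{\ell'=-1\}}(\xi'^\top\theta,1),$$
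and $\varphi(t)=\frac12\log(1+e^{2t})$. The loss equals $2\varphi(\lambda_\theta)$ up to a term that does not depend on $\theta$. Here $D=2$ and $J=2d$. By Theorem 2, one bit per agent gives accuracy $\epsilon$ as soon as $n\ge Cd^4\epsilon^{-6}\log^4(d/\epsilon)$. The hinge surrogate is covered in the same way.

**Metric Learning.** For (4), take
$$u_\theta(x)=\tfrac{\ell}{10}(1,\ \xi^\top\theta\xi,\ \xi),\qquad v_\theta(x')=\tfrac{\ell'}{10}(\xi'^\top\theta\xi'-2,\ 1,\ -2\theta\xi').$$
Both vectors lie in the unit ball, and $f=100\,(\frac1{100}+\lambda_\theta)_+$. Expanding in monomials gives (5) with $D=d+2$ and $J=3d^2+1$.

**Corollary 1.** *For problem (4), equation (2) holds for all $d\ge7$, $\epsilon\le1/2$ and integers $b\ge1$, with an absolute implied constant. For fixed $d$ and $b$, and all large $n$,*
$$c_{d,b}\;n^{-4/(d-6)}\ \le\ \mathcal E(n,b)\ \le\ C_d\;n^{-4/(d+25)}.$$
*The same two exponents bound the minimax error under $\alpha$-local differential privacy, for every fixed $\alpha>0$.*

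*Proof.* The upper bound in (2) follows from Theorem 2 and the inequality $d\log t\le t+d\log d$, applied to $t=\log(1/\epsilon)$.

For the lower bound, let $c,C$ be as in Theorem 1 and put $n=\lfloor2^{-b}(c/(3d^2\epsilon))^{(d-6)/4}\rfloor$. If $n\ge\max(2,C^2d/\epsilon^2)$, then $\mathcal E(n,b)\ge2\epsilon$, so $n^*>n$. Otherwise the main term of (2) is itself $O(\log\frac1\epsilon+d\log d)$.

For fixed parameters, Theorem 2 requires $n\ge\epsilon^{-(d+24)/4}$ up to constants and logarithms, which gives the upper rate. Theorem 1 gives the lower rate for $d\ge15$, where its last term is negligible. For $7\le d\le14$ the claimed rate is at most of order $n^{-1/2}$, and it follows from Section B.5. ∎

## 5. Conclusion

Metric learning cannot be carried out in a network of polynomial size unless agents disclose a constant fraction of a data point, and this fraction is one quarter to leading order. Some form of data exchange, as in Colin et al. (2016), is therefore necessary for this problem, while one bit per agent suffices for AUC maximization. Three questions remain open: the additive constant next to $d$ in Corollary 1, the exponent for specific smoother losses such as the squared hinge, and the existence of an efficient protocol attaining the factor $1/4$.

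---

## A. Outline of the Supplementary Material

Section B proves Theorem 1 and Remark 2, together with the elementary $n^{-1/2}$ bound used in Corollary 1. Section C proves Theorem 2. The two sections are independent.

## B. Proof of the Lower Bound

Let $m=\lfloor(d-1)/2\rfloor\ge3$. We work in $\mathbb R^{2m}\times\mathbb R$, adding a zero coordinate if $d$ is even. Let $p\equiv1\pmod4$ be a prime and let $h=1/(2mp)$.

### B.1 Hidden Lattices

For a distribution $\nu$ on $\mathbb R^{2m}$, let $W=\|u-u'\|^2$ with $u,u'$ independent of law $\nu$. The next lemma combines Construction A for self-orthogonal codes (Conway and Sloane, 1999) with the character bound used for inner products by Chor and Goldreich (1988).

**Lemma 1.** *There is a finite family $(\nu_A)$ of finitely supported distributions on the ball of radius $1/2$, each invariant under $u\mapsto-u$, with the following properties. Let $A$ be uniform and let $\nu_*=\mathbb E_A\nu_A$.*

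1. *Under each $\nu_A$, we have $W\in h\mathbb Z$.*
2. *For some $y_0\in h\mathbb Z\cap[0,1-h]$, the event $y_0+\frac h4<W<y_0+\frac{3h}4$ has probability at least $h/4$ under $\nu_*$.*
3. *Every $k\ge0$ satisfies $\mathrm{Var}_A(\nu_Ak)\le2p^{2-m}\,\nu_*k^2$.*

*Proof.* Represent $\zeta\in\mathbb F_p^{2m}$ by integers in $(-p/2,p/2)$ and divide by $p\sqrt{2m}$. This maps $\mathbb F_p^{2m}$ into the open ball of radius $1/2$ and commutes with negation. The integer $pW/h$ is congruent to $\sum_j(\zeta_j-\zeta_j')^2$ modulo $p$.

Choose $\iota\in\mathbb F_p$ with $\iota^2=-1$, and use the coordinates $a_j=\zeta_{2j-1}+\iota\zeta_{2j}$ and $w_j=\zeta_{2j-1}-\iota\zeta_{2j}$. Then $\sum_j\zeta_j^2=a\cdot w$. For a skew-symmetric $A\in\mathbb F_p^{m\times m}$, let $\nu_A$ be the law of $(a,Aa)$ with $a$ uniform and nonzero. Since $(a-a')\cdot A(a-a')=0$, the first claim holds.

The law of $A$ is invariant under $A\mapsto G^\top AG$ for invertible $G$. Reducing to the first two basis vectors therefore gives two facts.

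- For $a\ne0$, the vector $Aa$ is uniform on $a^\perp$. Hence $\nu_*$ is uniform on $\mathcal C=\{(a,w):a\ne0,\ a\cdot w=0\}$, which has $(p^m-1)p^{m-1}$ elements.
- For linearly independent $a,a'$, the pair $(Aa,Aa')$ is uniform among the $(w,w')\in a^\perp\times a'^\perp$ with $B:=a\cdot w'+a'\cdot w=0$.

Under $\nu_*\otimes\nu_*$, the vectors $a,a'$ are dependent with probability $(p-1)/(p^m-1)\le p^{1-m}$. Otherwise $B$ is uniform on $\mathbb F_p$, and $(a-a')\cdot(w-w')=-B$. There are $(p-1)/2$ integers in $(p/4,3p/4)$. So the fractional part of $W/h$ lies in $(1/4,3/4)$ with probability at least $\frac{24}{25}\cdot\frac25>\frac14$. As $[0,1)$ consists of $1/h$ intervals of length $h$, the second claim follows.

For the third claim, expand $\mathbb E_A(\nu_Ak)^2$ over pairs $(a,a')$, and write $k,k'$ for the two values of $k$. Since $kk'\le(k^2+k'^2)/2$, dependent pairs contribute at most $p^{1-m}\nu_*k^2$. Since $k\ge0$, independent pairs contribute at most
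$$\mathbb E_{\nu_*\otimes\nu_*}\big[kk'\,p\,\mathbb I_{\{B=0\}}\big]=(\nu_*k)^2+\sum_{t=1}^{p-1}\mathbb E_{\nu_*\otimes\nu_*}\big[kk'e^{2\pi\mathrm itB/p}\big].$$
The bilinear form $B$ is nondegenerate on $\mathbb F_p^{2m}$. The matrix $(e^{2\pi\mathrm itB/p})$ thus has orthogonal rows and operator norm $p^m$. The last sum is at most $(p-1)p^m|\mathcal C|^{-1}\nu_*k^2\le p^{2-m}\nu_*k^2$ in absolute value. ∎

### B.2 From Lattices to Metrics

Fix $s\in[0,2]$ and let $q=1/(2+2s)\ge1/6$. To a distribution $\nu$ we associate the following data distribution.

| Feature $\xi$ | Label | Mass |
|---|---|---|
| $(u,0)$ with $u\sim\nu$ | $-1$ | $q$ |
| $(u,2)$ with $u\sim\nu$ | $+1$ | $q$ |
| $(0,5/4)$ | $+1$ | $sq$ |
| $(0,11/4)$ | $+1$ | $sq$ |

Let $P_A$ and $P_*$ correspond to $\nu_A$ and $\nu_*$. Let $e_A=F_{P_A}-\min_\Theta F_{P_A}$, and define $e_*$ likewise.

**Lemma 2.** *One can choose $s$ so that, for at least half of the matrices $A$,*
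$$e_*(\theta)+e_A(\theta)\ge h^2/1152\qquad\text{for all }\theta\in\Theta.$$

*Proof.* Let $P$ be one of these distributions, and let $t$ be the last diagonal entry of $\theta$. We first show that
$$F_P(\theta)\ge F_P(\mathrm{diag}(I_{2m},t)).\tag{6}$$
The reflection $U=\mathrm{diag}(-I_{2m},1)$ preserves $P$. By convexity, replacing $\theta$ by the block diagonal matrix $(\theta+U\theta U)/2$ does not increase $F_P$.

Next replace the upper block by $I_{2m}$. This cannot increase the loss of a pair with different labels. Pairs with equal labels are at Euclidean distance at most 1 and have zero loss on $\Theta$. The only exception is the pair of atoms, whose loss depends on $t$ alone. This proves (6).

Put $y=3-4t$, and suppose that $y\in[0,1]$, that is, $t\in[1/2,3/4]$. The pair of atoms costs $9t/4-1>0$. A negative point costs $3-25t/16-\|u\|^2>0$ against the first atom, and nothing against the second. The two clusters cost $(y-W)_+$ against each other. Hence the right derivative of $F_P(\mathrm{diag}(I_{2m},t))$ in $y$ is
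$$2q^2\big(G_\nu(y)-\tau\big),\qquad G_\nu(y)=\mathbb P_\nu(W\le y),\qquad\tau=\tfrac9{16}s^2-\tfrac{25}{64}s.$$
Every $\tau\in(0,1)$ is obtained for some $s\in[0,2]$.

Let $\gamma=G_{\nu_*}(y_0+h/4)$, and consider $\tau\in\{\gamma+h/16,\ \gamma+3h/16\}\subset(0,1)$. By Lemma 1, for either choice, $G_{\nu_*}-\tau$ is at most $-h/16$ on the first quarter of $[y_0,y_0+h)$ and at least $h/16$ on the last quarter.

Each $G_{\nu_A}$ is constant on $[y_0,y_0+h)$, and this constant is at distance at least $h/16$ from one of the two choices. Fix a choice that works for at least half of the $A$. For such an $A$, on one of the two outer quarters, the two convex risks have slopes of opposite signs and of size at least $2q^2h/16$. At every $y$, their excesses over their minima therefore sum to at least
$$2q^2\cdot\frac h{16}\cdot\frac h4\ge\frac{h^2}{1152}.$$
By (6), this holds for every $\theta\in\Theta$. ∎

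### B.3 Indistinguishability

Fix a protocol satisfying (3). Let $\mathbb P_A$ and $\mathbb P_*$ be the laws of its transcript for i.i.d. data from $P_A$ and $P_*$.

**Lemma 3.** *There are numbers $S_A\ge0$ with $\mathbb E_AS_A\le2n2^bp^{2-m}$ and*
$$\mathrm{TV}(\mathbb P_A,\mathbb P_*)\le\sqrt{S_A}+4S_A.$$

*Proof.* Private coins are independent, so transcript probabilities factor as $\mathbb P(\omega\mid x_1,\dots,x_n)=\prod_ig_i(\omega,x_i)$. Put $L_i(\omega)=P_Ag_i(\omega,\cdot)/P_*g_i(\omega,\cdot)$.

Since $P_A\ll P_*$, the product $\prod_{i\in I}L_i$ is the density, relative to $\mathbb P_*$, of the transcript when only the agents in $I$ draw from $P_A$. It has mean one. Thus the variables $\delta_i=L_i-1$ are centered and pairwise orthogonal under $\mathbb P_*$. Let $S_A=\sum_i\mathbb E_*\delta_i^2$.

If $\sum_i\delta_i^2\le1/4$, then $\log\prod_iL_i\ge\sum_i\delta_i-\sum_i\delta_i^2$. In all cases, therefore,
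$$\Big(1-\prod_iL_i\Big)_+\le\Big|\sum_i\delta_i\Big|+4\sum_i\delta_i^2.$$
Taking expectations under $\mathbb P_*$ bounds the total variation distance.

For $k\ge0$ on $\mathcal X$, apply the third claim of Lemma 1 to $u\mapsto q\,k((u,0),-1)+q\,k((u,2),1)$. This gives
$$\mathrm{Var}_A(P_Ak)\le2p^{2-m}\,(\sup k)\,P_*k.\tag{7}$$
Let $k_\omega(x)$ be the probability of $\omega$ when $x_i=x$ and the other points are drawn from $P_*$. By (3), $\sum_\omega\sup k_\omega\le2^b$. Averaging over $A$ gives
$$\mathbb E_A\mathbb E_*\delta_i^2=\sum_\omega\frac{\mathrm{Var}_A(P_Ak_\omega)}{P_*k_\omega}\le2p^{2-m}2^b.\qquad∎$$

### B.4 End of the Proof

Let $p$ be the least prime congruent to 1 modulo 4 with $p^{m-2}\ge128\,n2^b$. By the prime number theorem for progressions, $p\le C(n2^b)^{1/(m-2)}$.

By Lemma 3, one of the matrices $A$ of Lemma 2 has $S_A\le1/32$, and hence $\mathrm{TV}(\mathbb P_A,\mathbb P_*)\le1/2$. Integrate Lemma 2 against $\min(\mathbb P_A,\mathbb P_*)$. Under $P_A$ or under $P_*$, the expected excess population risk is at least
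$$\frac{h^2}{4608}\ge\frac c{d^2}(n2^b)^{-2/(m-2)}\ge\frac c{d^2}(n2^b)^{-4/(d-6)}.$$

The empirical and population excess risks differ by at most $2\sup_\Theta|R_n-F_P|$. The diagonal terms of $R_n$ account for $O(1/n)$. The rest is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent terms (see Clémençon et al., 2008). Each term has the form $(\beta+\langle\theta,G\rangle)_+$ with $|\beta|\le3$ and $\|G\|_F\le36$, and $\|\theta\|_F\le\sqrt d$. Symmetrization and the contraction inequality give $\mathbb E\sup_\Theta|R_n-F_P|\le C\sqrt{d/n}$. This proves Theorem 1. ∎

For Remark 2, let the adversary answer $P_*k_t$ whenever this is allowed. Given the algorithm's coins, these answers determine the queries. By (7) and Chebyshev's inequality, one of the answers is disallowed with probability at most $\pi_0=Q(2p^{2-m}+1/n)/\rho^2$. This holds under $P_*$, and under $P_A$ on average over $A$. For one of the matrices of Lemma 2, the two laws of the output are therefore within $3\pi_0$ in total variation. Choosing the least $p$ with $p^{m-2}\ge18Q/\rho^2$ gives $3\pi_0\le1/2$, and we conclude as above. ∎

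### B.5 Small Dimensions

We show that $\mathcal E(n,b)\ge c_b\,n^{-1/2}$ for large $n$, in every dimension. Place the data on one axis, and let $t$ be the corresponding entry of $\theta$. Use three types of points: $(0,-1)$, $(0,+1)$ and $(\sqrt3,+1)$, with empirical frequencies $w_-,w_+,w$. Then
$$R_n=\text{const}+2w\big[w_+(3t-1)_++w_-(3-3t)\big].$$
This function is nonincreasing on $[0,1/3]$ and has slope $6w(w_+-w_-)$ on $[1/3,1]$. If $\hat t$ lies on the wrong side of $2/3$, the excess is at least $2w|w_+-w_-|$.

Give the third type to $\lceil n/2\rceil$ agents. Give the other $N$ agents the feature 0 and i.i.d. labels. When $b<1$, a label cannot be revealed exactly, but for larger $b$ it must be hidden among other coordinates. We do this through the position of the point. Replace the feature 0 by a feature $\xi_i$ drawn uniformly from $[0,1/2]$, and keep the labels fixed, with a proportion chosen below.

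On $t\in[2/3,1]$, all losses are then affine in $t$, since $(\sqrt3-1/2)^2>3/2$. The slope is
$$\Sigma=\frac{2w}n\sum_{i\le N}\ell_i(\sqrt3-\xi_i)^2-\frac2{n^2}\sum_{\ell_i=1,\ \ell_j=-1}(\xi_i-\xi_j)^2,$$
where the second sum is over $i,j\le N$. Its mean changes sign as the number of positive labels goes from 0 to $N$, in steps of size $O(1/n)$. Fix the labels so that $|\mathbb E\Sigma|=O(1/n)$. By convexity, an output on the wrong side of $5/6$ has excess at least $|\Sigma|/6$.

Hoeffding's decomposition gives $\Sigma=\frac1n\sum_ig_i(\xi_i)+O(1/n)$ in $L^2$. Here the $g_i$ are centered and bounded, with $c\le|g_i'|\le C$: the first sum contributes a derivative of size at least $2(\sqrt3-1/2)$, and the second at most 1. The expected excess is therefore at least
$$\tfrac1{12}\big(\mathbb E|\Sigma'|-\mathbb E\,|\mathbb E[\Sigma'\mid\Pi]|\big)-O(1/n),\qquad\Sigma'=\tfrac1n\sum_ig_i(\xi_i).$$

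Given $\Pi$, the $\xi_i$ are independent, by the factorization in Lemma 3. By (3), the supremum of the posterior density of $\xi_i$ has expectation at most $2^{b+1}$. By Markov's inequality, with probability at least $1/2$, both of the following hold: half of the posterior densities are bounded by $C2^b$, and $|\mathbb E[\Sigma'\mid\Pi]|\le C/\sqrt n$. On this event, the posterior variance of $\Sigma'$ is at least $c_b/n$. The Berry–Esseen theorem then shows that, for large $n$, each of $\Sigma'\ge n^{-1/2}$ and $\Sigma'\le-n^{-1/2}$ has posterior probability at least $c_b$. The last display is thus at least $c_b\,n^{-1/2}$. ∎

## C. Proof of the Upper Bound

Subtracting $\varphi(0)$, we assume that $|f|\le1$. A *prior* is a random distribution $P$ that takes finitely many values, each finitely supported. We write $\mu=\mathbb EP$. Given a finite family $\mathcal K$ of kernels with finitely many outputs, define
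$$\mathrm{gap}=\min_\theta\mathbb EF_P(\theta)-\mathbb E\min_\theta F_P(\theta),\qquad\mathcal I=\max_{K\in\mathcal K}\mathbb EH^2(KP,K\mu),$$
$$\eta_N=\max_{\psi:\mathcal X\to\{1,\dots,N\}}\mathbb E\|\psi P-\psi\mu\|_1.$$
By convexity, $\eta_N$ also bounds the same quantity for kernels with $N$ outputs.

### C.1 Reduction to Uninformative Priors

The next lemma combines minimax duality with an information budget, as in Bubeck et al. (2015), and uses the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). Related characterizations for statistical queries and local privacy are due to Feldman (2017) and to Chen and Rakhlin (2025).

**Lemma 4.** *Let $\mathcal X$ and $\Theta$ be finite, of size at most $e^{\mathcal H}$. Suppose that every prior satisfies $\mathrm{gap}\le\delta+\sqrt{\Lambda\mathcal I}$. For integers $T,k\ge1$ with $T+k\le n$, there is a protocol in which each agent applies at most one kernel of $\mathcal K$, and whose expected excess risk on every dataset is at most*
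$$\delta+\sqrt{\frac{\Lambda(k+1)\mathcal H}T}+2\sqrt{\frac{2\mathcal H}k}+\frac{12T}n.$$

*Proof.* There are finitely many datasets, and finitely many such protocols without shared coins. By von Neumann's theorem, it suffices to achieve the bound on average under a known law on datasets. After a random relabeling of the agents, the data $X_1,\dots,X_n$ are exchangeable.

Let $\theta^*$ be the first minimizer of $R_n$ in a fixed order. It is a symmetric function of the data. Put $Y_j=X_{T+j}$ and $Z_j=(\theta^*,Y_1,\dots,Y_j)$.

Agents $1,2,\dots$ speak in turn, and their messages are forwarded through the graph. Given the earlier messages $\Pi_{t-1}$, agent $t$ uses the kernel whose output $U_t$ has the largest conditional mutual information with $Z_k$. By the chain rule,
$$\sum_{t=1}^TI(U_t;Z_k\mid\Pi_{t-1})\le(k+1)\mathcal H.$$
Fix an index $t$ whose term is at most $(k+1)\mathcal H/T$. Stop before agent $t$ speaks, and write $\Pi=\Pi_{t-1}$. Given $(\Pi,\theta^*)$, the variables $X_t,\dots,X_n$ are still exchangeable. Again by the chain rule,
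$$\sum_{j=0}^{k-1}I(X_t;Y_{j+1}\mid Z_j,\Pi)\le\mathcal H.$$
Fix an index $j$ whose term is at most $\mathcal H/k$.

Let $P$ be the law of $X_t$ given $(Z_j,\Pi)$. By exchangeability, it is also that of $Y_{j+1}$. Given $\Pi$, this is a prior, with parameters $\mathrm{gap}_\Pi$ and $\mathcal I_\Pi$. For a kernel $K$, the quantity $\mathbb E[\mathrm{KL}(KP\|K\mu)\mid\Pi]$ is the conditional information between its output and $Z_j$. Since $Z_j$ is a function of $Z_k$, the choice of $t$ gives $\mathbb E\,\mathcal I_\Pi\le(k+1)\mathcal H/T$.

Output a minimizer $\hat\theta$ of $\mathbb E[F_P(\theta)\mid\Pi]$. By Jensen's inequality,
$$\mathbb E[F_P(\hat\theta)-F_P(\theta^*)]\le\mathbb E\,\mathrm{gap}_\Pi\le\delta+\sqrt{\Lambda(k+1)\mathcal H/T}.$$

Finally, let $\theta$ be $\hat\theta$ or $\theta^*$. By Pinsker's inequality and the choice of $j$,
$$|\mathbb EF_P(\theta)-\mathbb Ef(\theta;X_t,Y_{j+1})|\le\sqrt{2\mathcal H/k}.$$
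By exchangeability, $\mathbb Ef(\theta;X_t,Y_{j+1})$ is the expected loss of every pair of distinct agents with indices at least $t$. The other pairs form a fraction at most $3T/n$, so this value is within $6T/n$ of $\mathbb ER_n(\theta)$. ∎

### C.2 Functions Computed with Short Messages

**Lemma 5.** *If $\mathcal K$ consists of all maps with $2^b$ values, then $\eta_N^2\le4(1+2N2^{-b})\,\mathcal I$. If $\mathcal K$ consists of all $\pm1$-valued maps, followed by a sign flip with probability $1/(1+e^\alpha)$, then $\eta_N^2\le4N\mathcal I/\tanh^2(\alpha/2)$.*

*Proof.* In the first case, split the values of $\psi$ into $\lceil N/(2^b-1)\rceil\le1+2N2^{-b}$ groups of size at most $2^b-1$. Merging all values outside one group gives a member of $\mathcal K$. Each group thus contributes at most $\mathcal I$ to $\mathbb EH^2(\psi P,\psi\mu)$.

In the second case, let $\Delta=\psi P-\psi\mu$. For signs $\sigma\in\{-1,1\}^N$, the kernel built from $x\mapsto\sigma_{\psi(x)}$ has $\|KP-K\mu\|_1=\tanh(\alpha/2)|\langle\sigma,\Delta\rangle|$. Squaring and averaging over $\sigma$ gives $\tanh^2(\alpha/2)\,\mathbb E\|\Delta\|^2\le4\mathcal I$. Conclude with $\|\Delta\|_1^2\le N\|\Delta\|^2$. ∎

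Call a function *$N$-simple* if it has the form
$$h(x,y)=a\big(x,\psi_{\chi(x)}(y)\big)\,a'(y),$$
where $\chi$ and each $\psi_i$ take at most $N$ values, and $|a|,|a'|\le1$.

**Lemma 6.** *If $h$ is $N$-simple, then $\mathbb E|h(P,P)-h(\mu,\mu)|\le4\eta_{2N}$.*

*Proof.* Write the difference as $h(P,P-\mu)+h(P-\mu,\mu)$, and put
$$\Delta_i=\sum_w\big|(P-\mu)(\mathbb I_{\{\psi_i=w\}}a')\big|\le2.$$
Consider the kernel that outputs $\psi_i(y)$ and a random sign of mean $a'(y)$. It shows that $\mathbb E\Delta_i\le\eta_{2N}$. Moreover,
$$|h(P,P-\mu)|\le\sum_iP(\chi=i)\,\Delta_i\le2\|\chi P-\chi\mu\|_1+\sum_i\mu(\chi=i)\,\Delta_i,$$
which has expectation at most $3\eta_{2N}$. The term $h(P-\mu,\mu)$ integrates a fixed function bounded by 1 against $P-\mu$. Its expected absolute value is at most $\eta_2\le\eta_{2N}$. ∎

### C.3 Two-Level Cuttings

An affine function *crosses* a set if it takes both a positive and a negative value there. The following is the cutting lemma of Clarkson (1987), with a diameter bound and explicit dependence on the dimension.

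**Lemma 7.** *Fix a finitely supported distribution on affine functions of $\mathbb R^D$, and let $r\ge2$. The cube $[-1,1]^D$ is a union of at most $N_0=(CD^3r\log r)^D$ simplices of diameter at most $1/r$, each crossed with probability at most $1/r$.*

*Proof.* The functions crossing a simplex form a fixed Boolean combination of $2(D+1)$ halfspaces of $\mathbb R^{D+1}$. This family of sets has VC dimension $O(D^3)$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), there are $O(D^3r\log r)$ functions such that every simplex crossed with probability above $1/r$ is crossed by one of them.

Take their zero hyperplanes, and add an axis-parallel grid of mesh at most $1/(r\sqrt D)$ that includes the facets of the cube. This gives $L=O(D^3r\log r)$ hyperplanes. In the barycentric subdivision of their arrangement inside the cube, every simplex has the two required properties.

Full-dimensional simplices correspond to complete flags of faces. The affine hulls in a flag are obtained by intersecting with one hyperplane at a time, which leaves at most $L^D$ choices. They determine the vertex of the flag, and each higher face is then one of at most two. Hence there are at most $(2L)^D$ simplices. ∎

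Small cells with few crossings were used to approximate sums of hinge-type functions by Matoušek (1996) and by Li et al. (2023). Gopalan et al. (2025) obtain a quadratic gain from two-way communication for general bounded kernels. The next lemma nests two cuttings, so that both the crossing probabilities and the diameters multiply.

**Lemma 8.** *Fix a finitely supported $\mu$, a parameter $\theta$ and a threshold $t\in[-1,1]$. Let $N=4r^2N_0$. On the support of $\mu$, there are $N$-simple functions $S,E$, with values in $\{0,1\}$ and with $a'\equiv1$, such that*
$$(\lambda_\theta-t)_+\le S\cdot(\lambda_\theta-t)+2r^{-2}E,\qquad E(\mu,\mu)\le r^{-2}.$$

*Proof.* We omit $\theta$ from the notation. Apply Lemma 7 to the functions $\langle\cdot,v(y)\rangle-t$ with $y\sim\mu$. Let $\chi(x)$ be the index of a simplex containing $u(x)$.

For each value $i$ of $\chi$, fix a point $z_i=u(x)$ with $\chi(x)=i$. Apply Lemma 7 again, now to the functions $\langle u(x),\cdot\rangle-t$ with $x\sim\mu(\cdot\mid\chi=i)$. Define $\psi_i(y)$ as follows.

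- If the function of $y$ does not cross simplex $i$, then $\psi_i(y)$ records whether it is nonnegative there.
- Otherwise, $\psi_i(y)$ records a simplex of the second cutting that contains $v(y)$, together with $\lfloor r^2\langle z_i,v(y)\rangle\rfloor$.

This map takes at most $N$ values. For a pair $(x,y)$ with $\chi(x)=i$, consider the function $\lambda(x,\cdot)-t$ on the fiber $\{y':\psi_i(y')=\psi_i(y)\}$. Let $S=1$ if it is nonnegative on the whole fiber. Let $E=1$ if it takes both a positive and a negative value. When $E=0$, we have $(\lambda-t)_+=S\cdot(\lambda-t)$.

Suppose that $E=1$. Then the function of $y$ crosses simplex $i$, an event of probability at most $1/r$ given $i$. Also, the function of $x$ crosses the simplex recorded by $\psi_i(y)$. Given $i$ and $y$, the point $x$ still has law $\mu(\cdot\mid\chi=i)$, so this second event has probability at most $1/r$. Hence $E(\mu,\mu)\le r^{-2}$.

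Finally, when $E=1$, any two points $y',y''$ of the fiber satisfy
$$|\lambda(x,y')-\lambda(x,y'')|\le|\langle z_i,v(y')-v(y'')\rangle|+\|u(x)-z_i\|\,\|v(y')-v(y'')\|\le2r^{-2}.$$
As $\lambda(x,\cdot)-t$ is negative somewhere on the fiber, we get $(\lambda(x,y)-t)_+\le2r^{-2}$ and $S=0$. ∎

### C.4 End of the Proof

**Lemma 9.** *For every prior and every $r\ge2$, we have $\mathrm{gap}\le4r^{-4}+44J\eta$, where $\eta=\eta_{2N}$.*

*Proof.* The gap is continuous under uniform approximation of $\varphi$. We may therefore assume that
$$\varphi(z)=\beta_0+\beta_1z+\sum_l\sigma_l(z-t_l)_+,$$
with finitely many $t_l\in[-1,1]$, and with $|\beta_1|\le1$, $\sigma_l\ge0$ and $\sum_l\sigma_l\le2$. Let $S_{\theta,l}$ and $E_{\theta,l}$ be given by Lemma 8 for $\mu$, $\theta$ and $t_l$. Define
$$L_\theta^P(\theta')=\Big[\beta_0+\beta_1\lambda_{\theta'}+\sum_l\sigma_lS_{\theta,l}\cdot(\lambda_{\theta'}-t_l)\Big](P,P).$$
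This function is affine in $\theta'$, and it is at most $F_P(\theta')$ on all of $\Theta$.

By (5), the bracket is $\beta_0$ plus a linear combination of $N$-simple functions that do not depend on $\theta'$. The suprema over $\theta'$ of the absolute coefficients sum to at most $J+2(J+1)\le5J$. Lemma 6 gives, for each $\theta$,
$$\mathbb E\sup_{\theta'}|L_\theta^P(\theta')-L_\theta^\mu(\theta')|\le20J\eta.\tag{8}$$
Lemmas 6 and 8 also give $\mathbb E\,E_{\theta,l}(P,P)\le r^{-2}+4\eta$. Consequently,
$$\mathbb EF_P(\theta)\le L_\theta^\mu(\theta)+20J\eta+4r^{-2}(r^{-2}+4\eta)\le L_\theta^\mu(\theta)+4r^{-4}+24J\eta.$$

Put $V=\min_\theta\mathbb EF_P(\theta)-4r^{-4}-24J\eta$. We have shown that $\max_\theta L_\theta^\mu(\theta')\ge V$ for all $\theta'\in\Theta$. Only finitely many functions $L_\theta^\mu$ occur, because $\mu$ has finite support. By the minimax theorem, some convex combination $\bar L^\mu$ of them is at least $V$ on all of $\Theta$.

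Let $\bar L^P$ be the same combination of the $L_\theta^P$. Then $F_P\ge\bar L^P$, and (8) yields $\mathbb E\min_\Theta F_P\ge V-20J\eta$. ∎

*Proof of Theorem 2.* Group the data points by the cell containing $(a_j(x),a_j'(x))_{j\le J}$ in a grid of mesh $\epsilon/J$. Group the parameters in the same way using $(\kappa_j(\theta))_{j\le J}$. Keep one representative of each group. Rounding to representatives changes $f$ by at most $3\epsilon$, and restricting the parameters increases the gap by at most $\epsilon$. Both sets of representatives have size at most $e^{\mathcal H}$, with $\mathcal H=CJ\log(J/\epsilon)$.

Take $r=2\epsilon^{-1/4}$, so that $N\le M$. By Lemmas 5 and 9, the hypothesis of Lemma 4 holds with $\delta=2\epsilon$ and $\Lambda=CJ^2(1+2^{-b}M)$. In the private case it holds with $\Lambda=CJ^2M/\tanh^2(\alpha/2)$, and the protocol is $\alpha$-locally private because each agent uses at most one noisy sign.

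Choose $k=\lceil\mathcal H/\epsilon^2\rceil$ and $T=\lceil\Lambda(k+1)\mathcal H/\epsilon^2\rceil$. For $n\ge T/\epsilon$, we have $T+k\le n$, and Lemma 4 gives an expected excess risk of at most $C\epsilon$. Dividing $\epsilon$ by an absolute constant completes the proof. ∎
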